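# Five matrix-vector products are necessary and sufficient for constant-factor bounds on the componentwise condition number of a scalar linear function of the LSE solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mixed and componentwise condition number of a scalar linear function of the solution of the least squares problem with equality constraints (LSE). Once the primal and dual solutions are known, Diao's upper bound for this number needs only two matrix-vector products with the absolute value of the coefficient matrix. We determine how accurate a guaranteed upper bound can be if it uses these solutions and $t$ such products, and has no other access to the matrix. For $n\ge7$ unknowns and exact arithmetic, the best worst-case overestimation factor is infinite for $t\le2$, of order $n$ for $t=3$, of order $\log^2n$ for $t=4$, and bounded by an absolute constant for $t=5$. For $5\le t\le(n-5)/4$, the best expected factor exceeds one by a quantity of order $t^{-2}$, up to a power of $\log t$. The lower bounds allow adaptive and randomized products, and they hold for one solution component of a problem with one constraint.

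## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^p$, consider

$$\text{LSE}:\qquad \min_x\|Ax-b\|_2\quad\text{subject to}\quad Cx=d. \tag{1.1}$$

We write $B=[A;C]$ and $f=[b;d]$, where a semicolon denotes vertical stacking, and always assume

$$\operatorname{rank}(C)=p,\qquad \operatorname{rank}(B)=n. \tag{1.2}$$

The solution $x$, the residual $r$ and the multiplier $\lambda$ are then determined by the nonsingular augmented system [6]

$$\mathcal A\begin{bmatrix}\lambda\\ r\\ x\end{bmatrix}=\begin{bmatrix}d\\ b\\ 0\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}0&0&C\\ 0&I_m&A\\ C^\top&A^\top&0\end{bmatrix}. \tag{1.3}$$

Componentwise perturbation bounds for least squares go back to Arioli, Duff and de Rijk [1] and Björck [5]. Cucker, Diao and Wei [7] gave exact mixed and componentwise condition numbers, and Baboulin and Gratton [3] treated linear functions $Lx$ by dual techniques. Diao [8] extended this approach to LSE. He also gave upper bounds that are suitable for condition estimation, and called them sharp because they are attained on an example. Wang, Li and Yang [16] found analogous bounds for the indefinite problem to be tight in experiments. On the other hand, Rump [15] showed that ignoring symmetry can greatly overestimate the componentwise condition of a linear system, and Grcar [10] proved that a normwise bound for indefinite least squares is unattainable.

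The bounds of [8] are convenient because the matrix $|B|=(|B_{ij}|)$ enters only through two matrix-vector products. In this paper we ask how far any bound of this kind can be improved. We take $L$ to be a row vector, so that no error is caused by norm estimation, and allow $t$ products. The best possible overestimation factor is as follows.

| Products | $t\le2$ | $t=3$ | $t=4$ | $t=5$ | large $t\le(n-5)/4$ |
|---|---|---|---|---|---|
| Factor ($n\ge7$) | $\infty$ | $\Theta(n)$ | $\Theta(\log^2n)$ | $\Theta(1)$ | $1+t^{-2+o(1)}$ in expectation |

These results count products, not arithmetic operations. If the entries of $B$ are stored, the exact condition number can be evaluated in one pass over them. The count of products matters when $|B|$ is applied as an operator, for instance when it has Toeplitz or Kronecker structure, or when $B$ is a nonnegative matrix-free operator.

The proofs relate the question to the metric $|s-s'|^{1/2}$ on an interval. Assouad [2] embedded this metric in $\mathbb R^3$ with finite distortion, and we use his theorem for $t=5$. Kahane [11] obtained distortion $1+O(1/k)$ in $\mathbb R^k$, which would give the factor $1+O(1/t)$ here. No embedding in the plane exists, by a theorem of Besicovitch and Schoenberg [4]; see also the recent discussion by Naor and Ren [14, Remark 10]. Our main work concerns $t=4$. We prove a sharp quantitative form of the planar obstruction, and show that it also constrains matrices of rank four that do not come from an embedding.

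Section 2 states the main theorem and proves the lower and upper bounds. Section 3 evaluates an example in closed form, and Section 4 contains concluding remarks.

## 2 Bounds for the condition numbers of LSE from few products

Below, $\|\cdot\|$ is the Euclidean norm, matrix inequalities are entrywise, $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$, and $S(X)$ is the sum of the entries of $X$. The letters $c,c'$ denote positive absolute constants that may change between occurrences.

### 2.1 The dual expression and the main theorem

Let $L\in\mathbb R^{1\times n}$. Define the dual solution $(\mu,y,w)$ by $\mathcal A[\mu;y;-w]=[0;0;L^\top]$, that is,

$$Cw=0,\qquad y=Aw,\qquad A^\top y+C^\top\mu=L^\top. \tag{2.1}$$

Put $\rho=[r;\lambda]$ and $\eta=[y;\mu]$. Differentiating (1.3) and using the symmetry of $\mathcal A$ gives

$$L\,\mathsf dx=\eta^\top(\mathsf df-\mathsf dB\,x)+\rho^\top\mathsf dB\,w.$$

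Maximizing over $|\mathsf dB|\le|B|$ and $|\mathsf df|\le|f|$, we recover the absolute condition number of [8]:

$$\kappa=\sum_{i,j}|B_{ij}|\,|\rho_iw_j-\eta_ix_j|+|\eta|^\top|f|. \tag{2.2}$$

If $Lx\ne0$, the relative mixed and componentwise condition numbers both equal $\kappa/|Lx|$. Their upper bounds in [8] both equal $\kappa^{\rm U}/|Lx|$, where

$$\kappa^{\rm U}=|\eta|^\top|B|\,|x|+|w|^\top|B|^\top|\rho|+|\eta|^\top|f|. \tag{2.3}$$

**Definition 2.1.** A *$t$-product bound* is an algorithm in exact arithmetic that receives the dimensions and $L,f,x,\rho,w,\eta$. It may request at most $t$ products of the form $|B|v$ or $|B|^\top u$, choosing the vectors adaptively. On every problem satisfying (1.2) it must return a value $\hat\kappa\in[\kappa,\infty]$.

A *randomized* $t$-product bound is a probability distribution on such algorithms. Let $\Gamma_t(n)$ be the infimum of all $\gamma\ge1$ for which some randomized $t$-product bound satisfies $\mathbb E\hat\kappa\le\gamma\kappa$ on all problems with at most $n$ unknowns.

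Thus (2.3) is a 2-product bound. Randomization may affect the accuracy of a bound, but never its validity.

**Theorem 2.2.** *Let $n\ge7$. Then*

1. *$\Gamma_t(n)=\infty$ for $t\le2$;*
2. *$cn\le\Gamma_3(n)\le n$;*
3. *$c\log^2n\le\Gamma_4(n)\le c'\log^2n$;*
4. *for $t\ge5$ we have $\Gamma_t(n)\le1+c't^{-2}\log^5t$, and also $\Gamma_t(n)\ge1+ct^{-2}$ provided $n\ge4t+5$.*

*All upper bounds are achieved without adaptivity. For $t=3,4,5$ they are achieved deterministically.*

### 2.2 Deriving lower bounds via duality

Let $N\ge3$, and let $W\in\mathbb R^{N\times N}$ be nonnegative. With $\mathbf1\in\mathbb R^N$ the vector of ones, set

$$\widetilde W=\begin{bmatrix}W&W\\ W&W\end{bmatrix},\qquad e=\begin{bmatrix}\mathbf1\\-\mathbf1\end{bmatrix},\qquad g=(1,\dots,N,-1,\dots,-N)^\top.$$

Our test problems have $2N+1$ unknowns and one constraint:

$$A=\begin{bmatrix}I_{2N}+\widetilde W&0\\ I_{2N}&0\end{bmatrix},\quad C=[-2g^\top\ \ 1],\quad b=\begin{bmatrix}2e\\0\end{bmatrix},\quad d=0,\quad L=[0\ \cdots\ 0\ \ 1]. \tag{2.4}$$

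They satisfy (1.2). Both $\widetilde W$ and $\widetilde W^\top$ annihilate $e$ and $g$. Substitution in (1.3) and (2.1) therefore confirms that

$$x=[e;2g^\top e],\quad r=[e;-e],\quad\lambda=0,\qquad w=[g;2g^\top g],\quad y=[g;g],\quad\mu=1.$$

None of these vectors depends on $W$.

Let $D_{ij}=|i-j|$ for $1\le i,j\le N$. In (2.2), the upper block of $A$ contributes $4\langle W,D\rangle$. The lower block, $C$ and $b$ contribute $2\|g\|_1$, $4\|g\|_1$ and $2\|g\|_1$, respectively. Hence

$$\kappa=4\langle W,D\rangle+8N(N+1). \tag{2.5}$$

We first show that an accurate algorithm yields a low-rank majorant of $D$.

**Lemma 2.3.** *If $\Gamma_t(2N+1)<\gamma<\infty$, then there is a matrix $M\in\mathbb R^{N\times N}$ with*

$$\operatorname{rank}(M)\le t,\qquad M\ge D,\qquad M_{ii}=0\ \text{ for all }i, \tag{2.6}$$

*and $S(M)\le\gamma S(D)$.*

*Proof.* Take a randomized bound with factor $\gamma$. For a positive integer $k$, run it on (2.4) with $W_k=k(\mathbf1\mathbf1^\top+kI_N)$. Fix an outcome of the randomness for which $\hat\kappa\le\gamma\kappa$.

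On the family (2.4), the answer to a request is determined by one vector $Wv$ or $W^\top u$, where $v$ or $u$ depends only on the request. Collect the vectors $v$ and $u$ of this run as the columns of $V$ and $U$. There are at most $t$ columns in total.

Every $W\ge0$ with $WV=W_kV$ and $W^\top U=W_k^\top U$ produces the same requests, answers and output. Since the output is valid for all these $W$, the linear program

$$\max\{\langle W,D\rangle:\ W\ge0,\ WV=W_kV,\ W^\top U=W_k^\top U\}$$

is feasible and has value at most $\hat\kappa/4$. By linear programming duality, its value equals $\langle W_k,M_k\rangle$ for some matrix $M_k=XV^\top+UY^\top\ge D$. Thus $\operatorname{rank}(M_k)\le t$, and (2.5) gives

$$S(M_k)+k\operatorname{trace}(M_k)\le\gamma\big(S(D)+2N(N+1)/k\big).$$

The matrices $M_k$ are nonnegative, so they form a bounded sequence. Any limit point has the required properties. $\square$

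The matrix $M$ need not be symmetric. Nevertheless, it yields a Euclidean configuration in dimension $t-2$.

**Lemma 2.4.** *Let $t\in\{3,4\}$, let $M$ satisfy (2.6), and put $\overline M=S(M)/N^2$. There are $N'\ge cN$ points $z_1,\dots,z_{N'}\in\mathbb R^{t-2}$ with*

$$\|z_i\|\le15\,\overline M^{1/2},\qquad \|z_i-z_j\|^2\ge|i-j|.$$

*Proof.* Equip the column space of $M$ with the norm $N^{-1}\|\cdot\|_1$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Expanding the columns in this basis, and padding with zeros if necessary, gives $M_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^t$ and

$$\frac1N\sum_i\|u_i\|\le4,\qquad\frac1N\sum_j\|v_j\|\le2\overline M.$$

By Markov's inequality, at least $N/2$ indices satisfy both $\|u_i\|\le16$ and $\|v_i\|\le8\overline M$. Keep only these indices. No row or column of $M$ vanishes, so we may normalize the $u_i$ and $v_i$ to unit length. They then satisfy

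$$u_i^\top v_i=0,\qquad u_i^\top v_j\ge|i-j|/(128\overline M).$$

Partition the unit sphere into a bounded number of sets of diameter at most $1/10$. By the pigeonhole principle, there is a set $\mathcal I$ of at least $cN$ indices on which $\|u_i-u_j\|\le1/10$ and $\|v_i-v_j\|\le1/10$. Let $(u,v)$ be one of the pairs $(u_i,v_i)$, $i\in\mathcal I$. It is orthonormal.

For $i\in\mathcal I$, choose $\alpha_i,\beta_i$ so that $\zeta_i=\alpha_iu_i-\beta_iv_i$ satisfies $u^\top\zeta_i=1$ and $-v^\top\zeta_i=1$. The matrix of this $2\times2$ system differs from the identity by at most $1/10$ in each entry. Hence the solution exists and $\alpha_i,\beta_i\in[3/4,5/4]$. In particular, $\|\zeta_i\|\le5/2$.

We now use the inequality $\|a-a'\|^2\ge-4a^\top a'$, as in Minty's parametrization of monotone sets. Taking $a=\alpha_iu_i-\alpha_ju_j$ and $a'=\beta_iv_i-\beta_jv_j$ gives

$$\|\zeta_i-\zeta_j\|^2\ge4\big(\alpha_i\beta_ju_i^\top v_j+\alpha_j\beta_iu_j^\top v_i\big)\ge\frac{|i-j|}{36\overline M}.$$

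Orthogonal projection onto $\{u,v\}^\perp\cong\mathbb R^{t-2}$ preserves these differences. Multiply the projected points by $6\overline M^{1/2}$ and renumber them in increasing order. Renumbering can only decrease differences of indices. $\square$

For planar points with this separation, a packing argument gives a radius of order at least $\sqrt N$. The next lemma gains a full logarithm.

**Lemma 2.5.** *Suppose that $N\ge2$ points $z_1,\dots,z_N$ lie in a disc of radius $R$ in $\mathbb R^2$ and satisfy $\|z_i-z_j\|^2\ge|i-j|$. Then $R\ge c\sqrt N\log N$.*

*Proof.* Let $\delta(z)=\min_i\|z-z_i\|$. For an interval $J=(a-h,a+h)\subseteq(0,N+1)$, define

$$\psi_J(z)=\max\Big\{0,\ \max_i\big(h-|i-a|-2\|z-z_i\|^2\big)\Big\},\qquad\Omega_J=\{\psi_J>0\}.$$

The function $\psi_J$ is Lipschitz with compact support. We need three properties.

(a) *Nested intervals give nested sets, and disjoint intervals give disjoint sets.* The first assertion is immediate. For the second, suppose that $z\in\Omega_J\cap\Omega_{J'}$, with maximizing indices $i,i'$. Then $|i-i'|\le2\|z-z_i\|^2+2\|z-z_{i'}\|^2$. It follows that $|a-a'|<h+h'$, so $J$ and $J'$ meet.

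(b) *On $\Omega_J$ we have $\delta<\sqrt{h/2}$. If $J^*=(a-h/2,a+h/2)$, then $\psi_J\ge h/2$ on $\Omega_{J^*}$.* Both statements follow from the definition.

(c) *Almost everywhere, $\|\nabla\psi_J\|\le12\delta$ on $\Omega_J$ and $\nabla\psi_J=0$ outside $\Omega_J$.* The second statement holds because $\psi_J$ is minimal outside $\Omega_J$. At a point $z\in\Omega_J$ of differentiability, the gradient is $-4(z-z_i)$ for a maximizing index $i$. Put $\xi=\|z-z_i\|$, and let $z_j$ be nearest to $z$. Maximality gives

$$2\xi^2\le2\delta^2+|i-j|\le2\delta^2+(\xi+\delta)^2.$$

Hence $\xi\le3\delta$, which proves (c).

The planar Gagliardo–Nirenberg inequality states that $\int\|\nabla\psi\|\ge2(\int\psi^2)^{1/2}$ for compactly supported Lipschitz functions. Together with (b) and (c), it gives

$$12\int_{\Omega_J}\delta\ \ge\ h\,|\Omega_{J^*}|^{1/2}, \tag{2.7}$$

where $|\Omega|$ denotes area.

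For integers $k\ge0$ with $2^{k+1}\le N+1$, let $\omega_k$ be the infimum of $2^{-k}|\Omega_J|$ over intervals $J\subseteq(0,N+1)$ of half-length $2^k$. If $k=0$, some index is within $1/2$ of the centre of $J$, so $\omega_0\ge\pi/4$.

Fix $J$ of half-length $2^k$, where $k\ge1$. For $1\le j\le k$, it contains $2^{k-j}$ disjoint intervals of half-length $2^j$. Sum (2.7) over them and use (a) and (b). With $R_j=2^{(j-1)/2}$, we obtain

$$12\int_{\Omega_J\cap\{\delta<R_j\}}\frac{\delta}{R_j}\ \ge\ 2^k\sqrt{\omega_{j-1}}.$$

At every point, $\sum_{j:R_j>\delta}\delta/R_j\le(1-2^{-1/2})^{-1}<41/12$. Summing over $j$ and taking the infimum over $J$ therefore gives

$$41\,\omega_k\ge\sum_{j=0}^{k-1}\sqrt{\omega_j}.$$

Since $k(k+1)/2\ge(k+1)^2/4$, induction yields $\sqrt{\omega_k}\ge(k+1)/164$.

Take the largest admissible $k$, so that $2^k>N/4$. By (b), the corresponding sets $\Omega_J$ lie in a disc of radius $R+2^{k/2}$. Thus

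$$\sqrt\pi\,(R+2^{k/2})\ge2^{k/2}(k+1)/164.$$

This proves the lemma for large $N$. For the remaining $N$, use $R\ge1/2$ and decrease $c$. $\square$

*Proof of the lower bounds in Theorem 2.2.* The function $\Gamma_t(n)$ is nondecreasing in $n$. By Lemma 2.3, it suffices to bound $S(M)/S(D)$ from below for matrices satisfying (2.6) with $2N+1\le n$. Here $S(D)=(N^3-N)/3$.

For $t\le2$, take $N=3$. Any $M\ge D$ with zero diagonal has

$$\det M=M_{12}M_{23}M_{31}+M_{13}M_{21}M_{32}>0.$$

So (2.6) is impossible and $\Gamma_t(7)=\infty$.

For $t=3,4$, take $N=\lfloor(n-1)/2\rfloor$. We may assume that $n$ is large, since $\Gamma_t(n)\ge1$. If $t=3$, Lemma 2.4 gives at least $cN$ points on a line at mutual distance at least one, so $\overline M\ge cN^2$. If $t=4$, Lemmas 2.4 and 2.5 give $\overline M\ge cN\log^2N$. The claims follow from $S(M)/S(D)\ge3\overline M/N$.

For $t\ge5$, take $N=2t+2$ and put $E=M-D\ge0$. Define

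$$(\partial X)_{ij}=X_{i,j-1}-2X_{ij}+X_{i,j+1},\qquad 2\le i,j\le N-1.$$

Then $\partial D=2I_{2t}$ and $\operatorname{rank}(\partial M)\le t$. Let $\Pi$ be the orthogonal projector onto $\ker\partial M$. We have $(\partial E)\Pi=-2\Pi$ and $|\Pi_{ij}|\le1$, so

$$2t\le|\operatorname{trace}((\partial E)\Pi)|\le S(|\partial E|)\le4S(E).$$

Therefore $S(M)/S(D)\ge1+3t/(2N^3)\ge1+ct^{-2}$. $\square$

**Remark 2.6.** The lower bounds persist if products with $B$ and $B^\top$ are also allowed, each counted as one product, and if solves with $\mathcal A$ are allowed, each counted as two. Indeed, on (2.4), the result of a solve is certified by one vector $Wv$ and one vector $W^\top u$, so the proof of Lemma 2.3 applies.

They also hold for unconstrained least squares with a nonnegative matrix. Delete the constraint and the last unknown in (2.4), and take $L=2g^\top$. In (2.5), only the constant term changes.

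### 2.3 Condition estimations

We now construct bounds that match these lower bounds. The following lemma reduces the task to approximating distances on a line, whatever the number of rows of $B$.

**Lemma 2.7.** *Let $\gamma\ge1$. Suppose that for every $T\subset[0,1)$ with at most $n$ points there is a possibly random function $Q$ on $T\times T$ such that:*

- *the functions $Q(s,\cdot)$, $s\in T$, and the constants span a space of dimension at most $t$;*
- *$Q(s,s')\ge|s-s'|$ always, and $\mathbb EQ(s,s')\le\gamma|s-s'|$.*

*Then there is a nonadaptive $t$-product bound with factor $\gamma$ for problems with at most $n$ unknowns. It is deterministic if $Q$ is.*

*Proof.* The number $\rho_iw_j-\eta_ix_j$ is the determinant of the plane vectors $(\rho_i,\eta_i)$ and $(x_j,w_j)$. Rotate the plane so that all nonzero vectors among these have nonzero first coordinate. Factoring out the first coordinates gives

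$$|\rho_iw_j-\eta_ix_j|=\alpha_i\beta_j|s_i-s'_j|,\qquad\alpha_i,\beta_j\ge0.$$

A zero vector receives coefficient zero and an arbitrary slope. After translating and scaling the slopes, and adjusting the $\alpha_i$, we may assume that all slopes lie in $[0,1)$. Let $T=\{s'_j\}$.

On $T$, the function $|s_i-\cdot|$ is a nonnegative combination of the constant $1$ and the functions $|s-\cdot|$, $s\in T$. If $s_i$ lies between two consecutive points of $T$, this is linear interpolation. If it lies outside the range of $T$, use the nearest endpoint and add a constant.

Replace each $|s-\cdot|$ in this combination by $Q(s,\cdot)$, and call the result $\phi_i$. Then

$$\hat\kappa=\sum_{i,j}|B_{ij}|\,\alpha_i\beta_j\phi_i(s'_j)+|\eta|^\top|f|$$

satisfies $\hat\kappa\ge\kappa$ and $\mathbb E\hat\kappa\le\gamma\kappa$. To evaluate it, multiply $|B|$ by the vector $(\beta_j\phi(s'_j))_j$ for each member $\phi$ of a basis of the given space. $\square$

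In particular, suppose that $z:T\to\mathbb R^k$ satisfies

$$|s-s'|\le\|z(s)-z(s')\|^2\le\gamma|s-s'|. \tag{2.8}$$

Then $Q(s,s')=\|z(s)-z(s')\|^2$ is admissible with $t=k+2$, because its rows lie in the span of $1$, the coordinates of $z$, and $\|z\|^2$.

For $k=2$ we adapt Knopp's triangle construction [12], removing area only from the half that contains fewer points.

**Lemma 2.8.** *Let $n\ge2$. For every $T\subset[0,1)$ with at most $n$ points, there is a map $z:T\to\mathbb R^2$ satisfying (2.8) with $\gamma=2^{13}(\log_2n)^2$.*

*Proof.* Let $\Delta$ be the triangle with vertices $P_0=(0,0)$, $P_1=(1,0)$ and $V=(\frac12,\frac12)$, and let $O=(\frac12,0)$. Let $\Phi_0,\Phi_1$ be the similarities taking $(P_0,P_1,V)$ to $(P_0,V,O)$ and $(V,P_1,O)$, respectively. Both have ratio $2^{-1/2}$. Put

$$\theta=1/(2\log_2n),\qquad H=\operatorname{diag}(1,1-\theta).$$

The map $H$ fixes $P_0$ and $P_1$ and sends $\Delta$ into itself.

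Each half-open dyadic interval $J\subseteq[0,1)$ has a left half $J_0$ and a right half $J_1$. Call the half with fewer points of $T$ *light*, choosing $J_0$ in a tie. Starting from $F_{[0,1)}=\mathrm{id}$, define $F_{J_i}=F_J\Phi_iH$ if $J_i$ is light, and $F_{J_i}=F_J\Phi_i$ otherwise. The triangles $F_J(\Delta)$ with $s\in J$ are nested and shrink to a point, which we call $z(s)$.

An interval that meets $T$ is reached by at most $\log_2n$ light steps, and $(1-\theta)^{\log_2n}\ge1/2$. Hence, for such an interval and all $u,v\in\mathbb R^2$,

$$\tfrac12|J|^{1/2}\|u-v\|\le\|F_J(u)-F_J(v)\|\le|J|^{1/2}\|u-v\|. \tag{2.9}$$

We claim that for $J=[a_0,a_1)$, $s\in J\cap T$ and $i=0,1$,

$$|s-a_i|/16\le\|z(s)-F_J(P_i)\|^2\le2|s-a_i|. \tag{2.10}$$

If $s=a_i$, then $i=0$ and all terms vanish. Otherwise, let $K$ be the smallest dyadic subinterval of $J$ that contains $s$ and has $a_i$ as an endpoint. Then $F_K(P_i)=F_J(P_i)$ and $s\in K_{1-i}$, so $|K|/2\le|s-a_i|\le|K|$. The points of $\Phi_{1-i}(\Delta)$ are at distance between $1/2$ and $1$ from $P_i$. Applying (2.9) to $K$ proves (2.10).

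Now take $s<s'$ in $T$, and let $J$ be the smallest dyadic interval containing both. Put $Z=F_J(V)=F_{J_0}(P_1)=F_{J_1}(P_0)$. Applying (2.10) to the two halves gives

$$\|z(s)-z(s')\|^2\le4(s'-s),\qquad \max\{\|z(s)-Z\|^2,\|z(s')-Z\|^2\}\ge(s'-s)/32.$$

The preimages of $z(s)$ and $z(s')$ under $F_J$ lie in $\Delta$, on opposite sides of a wedge with vertex $V$ and angle $\varphi=\pi/4-\arctan(1-\theta)$. Their distance is therefore at least $\sin\varphi$ times the larger of their distances from $V$. Since

$$\sin\varphi=\frac{\theta}{\sqrt{\theta^2+(2-\theta)^2}}\ge\frac\theta2,$$

(2.9) yields $\|z(s)-z(s')\|^2\ge\theta^2(s'-s)/512$. Rescaling $z$ gives (2.8) with $\gamma=2048/\theta^2$. $\square$

For large $t$ we replace the Euclidean norm by an indefinite quadratic form. Reusing coordinates at distant scales is an idea of Assouad [2], and random hashing is familiar from approximate pattern matching [9, 13]. The indefinite form ensures that the significant collisions can only increase the estimate.

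**Lemma 2.9.** *Let $q=2^\nu$, where $\nu$ is a positive integer. There is a random function $Q_0$ on $[0,1)^2$ whose rows, together with the constants, span a space of dimension at most $16\nu(\nu+1)q+3$, and for which*

$$Q_0(s,s')\ge(1-\varepsilon)|s-s'|\ \text{ always},\qquad\mathbb EQ_0(s,s')\le(1+\varepsilon)|s-s'|,$$

*where $\varepsilon=c'\nu/q^2$.*

*Proof.* For a dyadic interval $J=[k2^{-\ell},(k+1)2^{-\ell})\subseteq[0,1)$ of level $\ell$, write $k\equiv q\alpha+\beta\pmod{q^2}$ with $0\le\alpha,\beta<q$. Choose independent uniform residues $\pi_0,\dots,\pi_{q-1}$ modulo $q$. Give $J$ the colour

$$\big(\ell\bmod8\nu,\ \ \alpha\bmod2,\ \ (\beta+\pi_\alpha)\bmod q\big).$$

There are $16\nu q$ colours. Let $G_{JJ'}=0$ if the colours of $J$ and $J'$ differ. Otherwise let $G_{JJ'}=1-\operatorname{Ham}(\alpha,\alpha')$, where $\operatorname{Ham}$ is the Hamming distance of the binary expansions. Then $G_{JJ}=1$ and $|G_{JJ'}|\le\nu$.

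If the bits are written as signs $\epsilon_i$, then $1-\operatorname{Ham}(\alpha,\alpha')=1-\nu/2+\frac12\sum_i\epsilon_i\epsilon'_i$. Thus $G_{JJ'}=[\xi_J,\xi_{J'}]$ for bounded vectors $\xi_J$ and a symmetric bilinear form $[\cdot,\cdot]$ in dimension $16\nu q(\nu+1)$.

Let $\Lambda_J(s)=|J|^{-1/2}\operatorname{dist}(s,\mathbb R\setminus J)$ be the primitive of the Haar function of $J$. Define

$$z(s)=\sum_J\Lambda_J(s)\xi_J,\qquad Q_0(s,s')=(s-s')^2+[z(s)-z(s'),z(s)-z(s')].$$

As functions of $s'$, the rows lie in the span of $1$, $s'$, the coordinates of $z(s')$, and $s'^2+[z(s'),z(s')]$. This proves the dimension bound.

Clearly $Q_0(s,s)=0$. Fix $s\ne s'$, and write $h=|s-s'|=2^{-\ell_0}$ with $\ell_0$ real. Put $\delta_J=\Lambda_J(s)-\Lambda_J(s')$. At each level, at most two of the $\delta_J$ are nonzero. If there are two, one interval contains $s$, the other contains $s'$, and the signs are opposite. Moreover,

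$$\sigma_\ell:=\sum_{|J|=2^{-\ell}}|\delta_J|\le\min\{2^{-\ell/2},2^{\ell/2}h\}=\sqrt h\,2^{-|\ell-\ell_0|/2}.$$

In particular, the series below converge absolutely. Parseval's identity for the indicator of the interval between $s$ and $s'$ gives $h=h^2+\sum_J\delta_J^2$. Hence

$$Q_0(s,s')-h=\sum_{J\ne J'}G_{JJ'}\delta_J\delta_{J'}.$$

The nonzero terms are of three kinds.

*Different levels.* The levels differ by $8\nu j$ for some $j\ge1$, and

$$\sigma_\ell\sigma_{\ell+8\nu j}\le h\,q^{-2j}\,2^{-|\ell-\ell_0|/4}.$$

These terms have total absolute value $O(\nu h/q^2)$.

*Equal levels and $\alpha=\alpha'$.* Equal colours force $\beta=\beta'$. Thus $|k-k'|\ge q^2$ and $h\ge(q^2-1)2^{-\ell}$. Since $\sigma_\ell^2\le2^{-\ell}$, these terms have total absolute value at most $2h/(q^2-1)$.

*Equal levels and $\alpha\ne\alpha'$.* Here $G_{JJ'}\le0$ and $\delta_J\delta_{J'}\le0$, so the terms are nonnegative. Equal parity of $\alpha$ and $\alpha'$ forces $|k-k'|>q$, and hence $h\ge q2^{-\ell}$. The colours agree with probability at most $1/q$. The expected total is therefore at most $2\nu h/q^2$.

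The first two estimates hold for every outcome. Combining them with the third proves both inequalities. $\square$

*Proof of the upper bounds in Theorem 2.2.* We apply Lemma 2.7.

For $t=3$, list the points of $T$ as $s_1<s_2<\cdots$ and put $z(s_j)=\sum_{i<j}\sqrt{s_{i+1}-s_i}$. The Cauchy–Schwarz inequality gives (2.8) with $k=1$ and $\gamma=n$.

For $t=4$, use Lemma 2.8.

For $t=5$, use Assouad's theorem [2, §4] that $[0,1]$ with the metric $|s-s'|^{1/2}$ has a bi-Lipschitz embedding in $\mathbb R^3$. After scaling, this is (2.8) with $k=3$ and an absolute constant $\gamma$.

For large $t$, take the largest $\nu$ with $16\nu(\nu+1)2^\nu+3\le t$. Then $q\ge ct/\log^2t$, so $\varepsilon=O(t^{-2}\log^5t)$ in Lemma 2.9. The function $Q=Q_0/(1-\varepsilon)$ gives the factor $(1+\varepsilon)/(1-\varepsilon)$. The finitely many remaining $t\ge5$ are covered by $\Gamma_t(n)\le\Gamma_5(n)$, after increasing $c'$. $\square$

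For a matrix $L$ with several rows, the mixed condition number in the infinity norm is the maximum of (2.2) over the rows, divided by $\|Lx\|_\infty$. For the componentwise condition number, the value for row $i$ is divided by $|(Lx)_i|$ instead. Applying the deterministic five-product bound to each row gives the following.

**Corollary 2.10.** *Let $L\in\mathbb R^{k\times n}$, and assume that these denominators are nonzero. Given the primal solution and the $k$ dual solutions, $5k$ products with $|B|$ suffice to bound both condition numbers from above within an absolute constant factor.*

## 3 An example

We evaluate (2.4) with $W=\mathbf1\mathbf1^\top+\tau I_N$, where $\tau\ge0$. The selected solution component is $Lx=2N(N+1)$. Formula (2.3) gives

$$\kappa^{\rm U}=4\sum_{i,j}W_{ij}(i+j)+10N(N+1).$$

Together with (2.5), this yields

$$\frac{\kappa}{|Lx|}=4+\frac{2(N-1)}3,\qquad \frac{\kappa^{\rm U}}{|Lx|}=2N+5+2\tau.$$

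The condition number does not depend on $\tau$, because the two products in $\rho_iw_j-\eta_ix_j$ cancel wherever $\tau$ occurs. The two-product bound grows linearly in $\tau$.

Within this family, the rank-three majorant $M_{ij}=(i-j)^2$ certifies the relative bound $4+N(N-1)/3$. It removes the dependence on $\tau$, but loses a factor asymptotic to $N/2$. This is the order of loss that Theorem 2.2 shows to be unavoidable for three products in the worst case.

## 4 Concluding remarks

We have determined how far the upper bounds of [8] can be improved for a scalar function of the LSE solution, when $|B|$ is accessed only through products. Five products are necessary and sufficient for a guaranteed bound within a dimension-free factor. The optimal losses for three and four products are $\Theta(n)$ and $\Theta(\log^2n)$. For large $t$, a factor $\log^5t$ remains between our bounds on $\Gamma_t(n)-1$. The constants have not been optimized, and we have not analysed rounding errors in the new bounds, which involve subtractions.

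Lemmas 2.5 and 2.8 also show that the worst-case planar distortion of $n$ points of the line, with the metric $|s-s'|^{1/2}$, is $\Theta(\log n)$. Moreover, for $1/2<\vartheta\le1$, apply Lemma 2.5 to the images of the first $\lceil\exp(1/(\vartheta-1/2))\rceil$ integers under a noncontracting planar embedding of $(\mathbb R,|s-s'|^\vartheta)$. It follows that the optimal distortion, which is considered in [14, Remark 10], is at least $c/(\vartheta-1/2)$.

## References

1. M. Arioli, I. S. Duff, P. P. M. de Rijk, On the augmented system approach to sparse least-squares problems, *Numer. Math.* 55 (1989), 667–684.
2. P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983), 429–448.
3. M. Baboulin, S. Gratton, Using dual techniques to derive componentwise and mixed condition numbers for a linear function of a linear least squares solution, *BIT* 49 (2009), 3–19.
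4. A. S. Besicovitch, I. J. Schoenberg, On Jordan arcs and Lipschitz classes of functions defined on them, *Acta Math.* 106 (1961), 113–136.
5. Å. Björck, Component-wise perturbation analysis and error bounds for linear least squares solutions, *BIT* 31 (1991), 238–244.
6. A. J. Cox, N. J. Higham, Accuracy and stability of the null space method for solving the equality constrained least squares problem, *BIT* 39 (1999), 34–50.
7. F. Cucker, H. Diao, Y. Wei, On mixed and componentwise condition numbers for Moore–Penrose inverse and linear least squares problems, *Math. Comp.* 76 (2007), 947–963.
8. H.-A. Diao, Mixed and componentwise condition numbers for a linear function of the solution of the linear least squares problem with equality constrains, arXiv:1612.03645 (2016).
9. P. Gawrychowski, P. Uznański, Towards unified approximate pattern matching for Hamming and $L_1$ distance, *ICALP* 2018, 62:1–62:13.
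10. J. F. Grcar, Unattainability of a perturbation bound for indefinite linear least squares problems, arXiv:1004.4921 (2010).
11. J.-P. Kahane, Hélices et quasi-hélices, in *Mathematical Analysis and Applications, Part B*, Academic Press, 1981, 417–433.
12. K. Knopp, Einheitliche Erzeugung und Darstellung der Kurven von Peano, Osgood und von Koch, *Arch. Math. Phys.* 26 (1917), 103–115.
13. T. Kopelowitz, E. Porat, A simple algorithm for approximating the text-to-pattern Hamming distance, *SOSA* 2018, 10:1–10:5.
14. A. Naor, K. Ren, A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction, arXiv:2609.01079 (2026).
15. S. M. Rump, Structured perturbations part II: componentwise distances, *SIAM J. Matrix Anal. Appl.* 25 (2003), 31–56.
16. S. Wang, H. Li, H. Yang, On the condition number theory of the equality constrained indefinite least squares problem, arXiv:1611.05949 (2016).
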